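# Ordering the Checkpoints of Linear Networks by Reconstruction and Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Late in training, classifiers often become worse at reconstructing their input and worse as feature extractors. We prove exact laws of this kind for the covariance of the error made when the input is linearly reconstructed from the logits. For a single-layer network trained from zero, with step size at most the inverse smoothness of the loss, no gradient step after the first decreases any eigenvalue of this matrix. This holds for the squared loss on arbitrary data. It also holds for the population cross-entropy on elliptical inputs of any covariance, with two arbitrarily labeled classes or any number of symmetric classes. For two or symmetric classes and the same losses, we also treat gradient flow on linear networks of any depth, started from a zero first layer and orthogonal upper layers. There, every checkpoint has eigenvalues no larger than those of the final classifier. For Gaussian downstream inputs, this order is *equivalent* to transferring at least as well, with an optimal head, under every task prior that is invariant under rigid motions. A weaker law for linear probes holds for nonlinear networks trained with the squared loss in the kernel regime. Counterexamples show that the conditions on step size and class symmetry cannot be dropped.

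## 1 Introduction

A trained network is useful both for the task it solves and for the features it offers to other tasks. How training affects the second use is poorly understood. Shwartz-Ziv and Tishby (2017) proposed that networks first fit and then compress. Saxe et al. (2019) objected that compression depends on the activation function, and did not find it in linear networks.

Schneider and Prabhushankar (2024) measured reconstruction loss in place of mutual information. In their experiments it stays flat, falls, and then rises, and transfer tends to be best near its minimum. They therefore recommend ending pre-training early. Their theory treats one layer and a dataset with two distinct inputs per class, and the recommendation rests on experiments. This leaves open whether the rise is forced by gradient descent, and why reconstruction should predict performance on other tasks.

We answer both questions for linear networks whose output starts at zero. Our tool is the whole spectrum of the reconstruction error, whose sum is the reconstruction loss. The cross-entropy results need elliptical inputs and two or symmetric classes.

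First, for one layer and step sizes up to the inverse smoothness, every eigenvalue is nondecreasing from the first step on (Theorem 4). For cross-entropy there is no closed form for the trajectory, and we use a new identity for resolvents.

Second, for two or symmetric classes, every checkpoint of a deep linear network under gradient flow has eigenvalues no larger than those of the final classifier (Theorem 5). Nonlinear networks in the kernel regime with squared loss obey a law for linear probes (Theorem 7).

Third, for Gaussian downstream inputs, this comparison of eigenvalues is necessary and sufficient for one representation to transfer at least as well as another under every invariant task prior (Theorem 8). The downstream labels, loss and head may all be nonlinear.

As a consequence, for two or symmetric classes and a loss that attains its minimum, removing the last $\Delta$ of least-squares error on the pre-training labels costs $\Theta(\sqrt\Delta)$ in reconstruction. Early stopping is then strictly better on average for linear targets that differ from the pre-training target by an arbitrarily small isotropic perturbation (Theorem 9).

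We give an example, state the results on training, and turn to transfer. A discussion and related work follow. All proofs are in the appendix.

## 2 An example

Take Gaussian inputs with covariance $\mathrm{diag}(1,\lambda)$, where $\lambda$ is small, and two classes whose means differ along $(1,1)$. After one gradient step from zero, the logit is proportional to $x_1+x_2$. At a minimizer of the loss it is proportional to $x_1+x_2/\lambda$. The optimal reconstruction losses are
$$\frac{2\lambda}{1+\lambda}\qquad\text{and}\qquad\frac{1+\lambda^2}{1+\lambda}.$$
The total variance is $1+\lambda$. So the first checkpoint retains almost all of it, and the last retains almost none. The rest of the paper concerns the checkpoints in between, in any dimension.

## 3 Theoretical analysis

### 3.1 Definitions and Assumptions

**Data:** The input $x\in\mathbb R^d$ has mean zero and covariance $\Sigma\succ0$, with largest eigenvalue $\lambda_{\max}$. The label $y\in\mathbb R^l$ is a probability vector, for instance one-hot. Put
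$$M=\mathbb E[xy^\top],\qquad \Pi=I-\mathbf 1\mathbf 1^\top/l.$$
Then $M\mathbf 1=0$. We assume that the range of $M$ is not invariant under $\Sigma$. This excludes a trivial case in which the quantities compared in Theorems 4 and 5 are constant.

Inputs are *elliptical* if the law of $\Sigma^{-1/2}x$ is rotation invariant. Examples are Gaussian inputs, possibly multiplied by an independent random strength.

**Definition 1 (Symmetric classes).** The classes are symmetric if $M^\top EM$ is a multiple of $\Pi$ for every eigenprojector $E$ of $\Sigma$.

Two classes are always symmetric, whatever the labeling rule. More classes are symmetric if, for example, each permutation of them is realized by an orthogonal symmetry of the data.

**Loss:** For logits $o=W^\top x$ we use the squared loss $\frac12\mathbb E\|o-y\|^2$ or the cross-entropy $\mathbb E[\log\sum_k e^{o_k}-y^\top o]$. Set $h_0=1$ for the former and $h_0=1/l$ for the latter. The largest Hessian eigenvalue at $W=0$ is $h_0\lambda_{\max}$.

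**Assumption 2 (Symmetric setting).** The classes are symmetric. Either the loss is squared, or it is the cross-entropy and the inputs are elliptical.

**Network and Optimization:** We consider three models.

- *Single layer.* The matrix $W_t$ follows gradient descent from $W_0=0$, with step size $0<\eta\le 1/(h_0\lambda_{\max})$.
- *Deep linear.* Here $W^\top=A_L\cdots A_1$ with $L\ge1$, and all layers follow gradient flow. Initially $A_1=0$ and the other layers have orthonormal rows.
- *Two-layer ReLU.* There are two classes, and $(x,y_1-y_2)$ has the same law as its negative. The logits are $f(x)e$, where $e=(1,-1)^\top/\sqrt2$ and $f(x)=2\mathbb E_{(a,b)}[a\max(b^\top x,0)]$. The average is over finitely or infinitely many units. Their initial law is invariant under $(a,b)\mapsto(-a,-b)$ and has second moment $\tau I$ with $\tau>0$. We follow the solution of the mean-field gradient flow that keeps this sign symmetry. Its output remains linear, so $W_t$ is defined.

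**Reconstruction:** The error of the best linear reconstruction of $x$ from $W^\top x$ has covariance
$$C(W)=\Sigma^{1/2}(I-P)\Sigma^{1/2},$$
where $P$ is the orthogonal projector onto the range of $\Sigma^{1/2}W$. The reconstruction loss is $R(W)=\operatorname{tr}C(W)$. For Gaussian inputs, no nonlinear decoder does better.

We write $C_t,R_t$ for the values at $W_t$, and $C_\infty,R_\infty$ for the values at $\Sigma^{-1}M$. In Theorems 4 and 5, $C_t\to C_\infty$ whenever the loss has a minimizer.

**Definition 3 (Spectral order).** We write $C\trianglelefteq C'$ if, for every $j$, the $j$-th largest eigenvalue of $C$ is at most that of $C'$. Equivalently, $OCO^\top\preceq C'$ for some orthogonal $O$.

### 3.2 Analysis

**Theorem 4.** Train the single-layer network with the squared loss on arbitrary data, or under Assumption 2. Then for every $t\ge1$,
$$C_t\trianglelefteq C_{t+1}\qquad\text{and}\qquad R_t<R_{t+1}.$$

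The first step lowers the reconstruction loss from $\operatorname{tr}\Sigma$ to $R(M)$. Every later step raises it.

For the squared loss, each step applies a decreasing function of $\Sigma$ to the weights, and a min-max argument suffices. For cross-entropy, the eigenvalues that move are the roots of a quadratic form in the resolvent of $\Sigma$. After a suitable normalization, the change in this form is controlled by the current prediction and a convex combination of past predictions. Convexity of the loss then fixes its sign.

**Theorem 5.** Under Assumption 2, train the deep linear network or the two-layer ReLU network. Then for every $t>0$,
$$C(M)\trianglelefteq C_t\trianglelefteq C_\infty,\qquad R(M)<R_t<R_\infty,$$
and $C_t\to C(M)$ as $t\downarrow0$. If the logit variance $\mathbb E\|W_t^\top x\|^2$ is nondecreasing on $[0,T]$, then also $C_s\trianglelefteq C_t$ for $0<s\le t\le T$. In the deep linear network these statements hold for every layer.

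The first claim does not assume that the logits grow. Its proof shows that the network stays underconfident: scaling its logits up slightly always lowers the loss.

With a zero first layer, hidden layers carry only the logits. Small random weights give them further features, and for two layers the order survives.

**Proposition 6.** Under Assumption 2 with two classes, consider logits $(a^\top Ax)e$ with $k\le d$ hidden units. Run gradient flow from $\|a\|=1$ and independent $N(0,\epsilon^2)$ entries in $A$. For fixed $t>0$, as $\epsilon\to0$, the matrix $C(A_t^\top)$ converges in law to $C([W_t,\Gamma])$. Here $W_t$ is the depth-two linear path of Theorem 5, and $\Gamma$ is a standard Gaussian $d\times(k-1)$ matrix.

Moreover, $C(W)\trianglelefteq C(W')$ implies $C([W,\Gamma])\trianglelefteq C([W',\Gamma'])$ for a suitably coupled copy $\Gamma'$ of $\Gamma$.

Next we allow nonlinear outputs. In the kernel regime with squared loss and zero initial output, each logit evolves by
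$$f_{t+1}=f_t+\eta K(\bar y-f_t),\qquad f_0=0,\qquad \bar y(x)=\mathbb E[y\mid x]. \tag{1}$$
Here $K$ is the tangent kernel operator on $L^2$ of the input law, which may be empirical (Jacot, Gabriel, and Hongler 2018). This limit also covers recurrent and attention architectures (Yang and Littwin 2021).

**Theorem 7.** Let $K\succeq0$ be compact, with orthonormal eigenbasis $e_i$ and eigenvalues $\kappa_i$. Let $f_t$ follow (1) with $0<\eta\|K\|\le1$.

(a) Draw a target $\sum_i\xi_ie_i$ with $\mathbb E\xi_i\xi_j=\tau_i\delta_{ij}$, where $\sum\tau_i<\infty$ and $(\tau_i-\tau_j)(\kappa_i-\kappa_j)\ge0$ for all $i,j$. The expected squared error of the best linear probe on $f_t$ is nondecreasing in $t\ge1$.

(b) Let $x$ be uniform on the unit sphere with $d\ge3$. Let $K$ belong to an infinitely wide, fully connected ReLU network of any depth with input $(x,1)/\sqrt2$. For any labels and any number of classes, the loss of the best affine reconstruction of $x$ from $f_t(x)$ is nondecreasing in $t\ge1$.

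## 4 Transfer Learning

A downstream *task* is a loss $\ell(x,a)\ge0$ for giving answer $a$ on input $x$. Answers lie in a countable set, such as the rationals for regression. A *prior* is a jointly measurable random task. For a Gaussian measure $\pi$, put
$$B(\pi)=\mathbb E_\ell\inf_a\int\ell(x,a)\,\pi(dx).$$
The prior is *invariant* if $B$ is unchanged by orthogonal maps and translations of $\pi$.

Such a prior favors no direction or location. Labels drawn from any random field whose law is invariant under rigid motions qualify, under any loss. One example is the sign of a stationary isotropic Gaussian process. Least-squares regression on $v^\top x$ with isotropic $v$ also qualifies.

The *transfer risk* of a frozen representation $o$ is
$$\mathcal T(o)=\mathbb E_\ell\inf_{H}\mathbb E\,\ell(x,H(o)),$$
where $H$ ranges over all measurable heads.

**Theorem 8.** Let $x\sim N(0,\Sigma)$. Let $o$ and $o'$ each be jointly Gaussian with $x$, and put $C=\operatorname{Cov}(x\mid o)$ and $C'=\operatorname{Cov}(x\mid o')$. Then
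$$C\trianglelefteq C'\iff \mathcal T(o)\le\mathcal T(o')\ \text{ for every invariant prior.}$$
If this holds, every invariant prior whose losses are 1-Lipschitz in $x$ also satisfies
$$\mathcal T(o')\le\mathcal T(o)+\sqrt{\operatorname{tr}C'-\operatorname{tr}C}.$$

Thus, for downstream inputs $N(0,\Sigma)$, the checkpoints in Theorem 4 are ranked in the same way by all invariant priors: earlier is at least as good. In Theorem 5, every checkpoint is at least as good as the final classifier.

A downstream task that resembles the pre-training task benefits from longer training. The next theorem shows that, under isotropic perturbations, no amount of resemblance short of equality justifies training to convergence. Let
$$\Delta_t=\operatorname{tr}(M^\top\Sigma^{-1}C_t\Sigma^{-1}M).$$
This is the excess least-squares error of predicting $y$ from the logits rather than from $x$.

**Theorem 9.** Let Assumption 2 hold, let the loss have a minimizer, and train any of the three models.

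(a) There are constants $c,c'>0$, depending only on $\Sigma$ and $M$, such that for all $t>0$,
$$c\sqrt{\Delta_t}\le R_\infty-R_t\le c'\sqrt{\Delta_t}.$$

(b) Fix $v_*\ne0$ in the range of $\Sigma^{-1}M$. Draw the downstream target $(v_*+\delta\xi)^\top x$ with $\xi\sim N(0,I)$. For every $\delta>0$, all sufficiently late checkpoints have strictly smaller expected squared linear-probe error than the converged network.

(c) For the single-layer network, optimal stopping times $t\ge1$ for (b) exist. They are nonincreasing in $\delta$ and tend to infinity as $\delta\to0$.

Finally, suppose the logits are read with independent noise $N(0,\epsilon^2I)$. Very early logits are then drowned out. Stopping at the minimum of the reconstruction loss handles this for all Lipschitz invariant priors at once.

**Corollary 10.** In the setting of Theorem 5, let the downstream inputs be $N(0,\Sigma)$. Choose any checkpoint whose noisy reconstruction loss is within $\epsilon^{2/3}$ of the infimum over time. As $\epsilon\to0$, its noisy transfer risk is within $O(\epsilon^{1/3})$ of the infimum over time, uniformly over invariant priors with 1-Lipschitz losses.

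## 5 Discussion

Two hypotheses of Theorem 4 cannot be removed.

**Proposition 11.**

(a) For every value $\eta\lambda_{\max}\in(1,2)$, there is a two-class problem with squared loss for which $R_3<R_2$.

(b) There is a three-class problem with Gaussian inputs and cross-entropy for which $R_2<R_1$ at all but countably many step sizes.

Our results also show how reconstruction and mutual information can disagree. For Gaussian inputs under Assumption 2, the noisy logits carry information $\frac{l-1}{2}\log(1+\sigma_t^2/\epsilon^2)$ about the input, where $(l-1)\sigma_t^2$ is the logit variance. For a single layer this increases at every step, in line with Saxe et al. (2019). It depends only on the scale of the logits, whereas $C_t$ depends only on the subspace they span.

The scope of the results is limited in several ways. Training is full-batch, and the cross-entropy results concern the population loss. Zero initial output suppresses the early phases seen with standard random weights. The transfer results concern frozen features, unlimited downstream labels, and averages over tasks. We prove no ordering for deep nonlinear networks of finite width, such as ResNets.

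## 6 Related Work

The questions studied here come from Schneider and Prabhushankar (2024). Their analysis fits a line to softmax probabilities on a discrete data model. We decode logits, so our theorems do not contain theirs.

Deng et al. (2023) found that intermediate checkpoints can be better frozen feature extractors, and linked this to the order in which spectral components are learned. Kornblith et al. (2021) observed a related conflict between accuracy and transfer. Spiridonov, Rahmansetayesh, and Baldi (2026) measured layer-wise reconstruction in trained convolutional networks. These studies are empirical.

Springer et al. (2025) proved that long pre-training makes two-layer linear networks more sensitive to perturbation and fine-tuning. Their inputs are isotropic, a case in which our effect vanishes. Buna, Liu, and Rebeschini (2026) studied how to divide a finite compute budget between pre-training and fine-tuning. Our stopping result involves no budget.

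Several ingredients are classical:

- Early-stopped least squares is a spectral filter (see Ali, Kolter, and Tibshirani 2019). Continuum regression connects least squares to principal components (Stone and Brooks 1990).
- Lemma 14 is the monotonicity behind subspace iteration and double-bracket flows (Brockett 1991). The squared-loss part of Theorem 4 and Theorem 7 are short consequences of it.
- Lemma 13 is the secular equation (Golub 1973).
- Li and Duan (1989) showed that, for elliptical inputs, regression under a wrong link recovers the right direction. Collins-Woodfin et al. (2023) use resolvent statistics to describe the training of generalized linear models.
- The forward direction of Theorem 8 adapts the comparison of experiments (Blackwell 1953; Hansen and Torgersen 1974).
- Our network reductions use known invariants and symmetries (Saxe, McClelland, and Ganguli 2014; Hajjar and Chizat 2023; see also Zhang and Peyré 2026).

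To our knowledge, the eigenvalue laws for cross-entropy and for deep networks are new, as are their consequences for transfer.

## 7 Conclusions

In the linear models and data settings treated here, training increases the reconstruction error eigenvalue by eigenvalue. This happens at each step for one layer, and between any checkpoint and the limit for deep networks. For Gaussian downstream inputs, this is exactly the order that decides transfer under invariant priors. Within these settings, it justifies both stopping pre-training early and using reconstruction loss to choose when.

## Appendix

### A.1 Symmetries

Under Assumption 2, decompose $M$ along the eigenspaces of $\Sigma$:
$$M=\sum_{i=1}^n m_iU_i,\qquad m_i>0,\qquad \Sigma U_i=\lambda_iU_i,\qquad U_i^\top U_j=\delta_{ij}\Pi.$$
Here $\lambda_1>\dots>\lambda_n$, and $n\ge2$ because the range of $M$ is not invariant. Put $\Lambda=\mathrm{diag}(\lambda_i)$. For $W=\sum w_iU_i$, define
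$$z=\Lambda^{1/2}w,\qquad \sigma=\|z\|,\qquad \hat z=z/\sigma,\qquad z_*=\Lambda^{-1/2}m.$$
The matrices $M$ and $\Sigma^{-1}M$ correspond to $z=\Lambda z_*$ and $z=z_*$, respectively.

**Lemma 12.** There is a $C^2$ function $\Psi$ on $[0,\infty)$, with $\Psi'(0)=0$ and $\Psi''>0$, that has the following properties.

- The function $h(\sigma)=\Psi'(\sigma)/\sigma$ is positive and nonincreasing, with $h(0)=h_0$.
- The negative gradient of the loss at $W=\sum w_iU_i$ is $\sum r_iU_i$, where
$$r=m-h(\sigma)\Lambda w=-\nabla\mathcal L(w),\qquad \mathcal L(w)=\Psi(\sigma)-z^\top z_*.$$

*Proof.* For the squared loss take $\Psi(\sigma)=\sigma^2/2$.

For cross-entropy, let $p$ denote the softmax. The gradient is $\mathbb E[x\,p(W^\top x)^\top]-M$. For $\sigma>0$, write $\Sigma^{1/2}W=\sigma U$ with $U^\top U=\Pi$, and put $\chi=U^\top\Sigma^{-1/2}x$. The logits are $\sigma\chi$.

The law of $\chi$ is rotation invariant in $\mathbf 1^\perp$, has covariance $\Pi$, and does not depend on $U$. Also $\mathbb E[x\mid\chi]=\Sigma^{1/2}U\chi$. Define
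$$\Psi(\sigma)=\frac1{l-1}\mathbb E\log\sum_ke^{\sigma\chi_k}.$$
Then $\Psi'(0)=0$ and $\Psi''>0$. The matrix $\mathbb E[\chi\,p(\sigma\chi)^\top]$ commutes with permutations and has columns in $\mathbf 1^\perp$. It is therefore a multiple of $\Pi$, and its trace identifies it as $\Psi'(\sigma)\Pi$. Hence the gradient is $h(\sigma)\Sigma W-M$. This also holds at $W=0$.

To see that $h$ is nonincreasing, condition on $\|\chi\|$. Let $\chi'$ be uniform in the ball of that radius in $\mathbf 1^\perp$. The divergence theorem gives
$$h(\sigma)=\frac{1}{(l-1)^2}\,\mathbb E\big[\|\chi\|^2\,(1-\|p(\sigma\chi')\|^2)\big].$$
With $D(\sigma)=\log\sum_ke^{\sigma\chi_k'}$, we have $\|p(\sigma\chi')\|^2=e^{D(2\sigma)-2D(\sigma)}$. This is nondecreasing for $\sigma\ge0$ because $D$ is convex. Finally, $h(0)=1/l$. ∎

We will use the notation
$$\zeta=h(\sigma)z,\qquad \rho=\|\zeta\|=\Psi'(\sigma),\qquad\text{so that}\quad \Lambda^{1/2}r=\Lambda(z_*-\zeta).$$

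**Lemma 13.** Let $z$ have positive coordinates, and put $Q_z(\mu)=z^\top(\Lambda-\mu)^{-1}z$. On each interval $(\lambda_{j+1},\lambda_j)$, the function $Q_z$ has positive derivative and exactly one root $\nu_j(z)$. Moreover,
$$Q_{\hat z}(\mu)=\frac{\prod_{j<n}(\nu_j-\mu)}{\prod_{i\le n}(\lambda_i-\mu)}. \tag{2}$$
The spectrum of $C(W)$ consists of $l-1$ copies of each $\nu_j$, together with numbers that do not depend on $z$.

*Proof.* We have $Q_z'(\mu)=\sum z_i^2/(\lambda_i-\mu)^2>0$, and $Q_z$ runs from $-\infty$ to $+\infty$ on each interval. Comparing roots, poles and leading coefficients gives (2).

On the sum of the ranges of the $U_i$, the matrix $C(W)$ consists of $l-1$ copies of $\Lambda-\Lambda^{1/2}\hat z\hat z^\top\Lambda^{1/2}$. The determinant lemma gives
$$\det(\Lambda-\Lambda^{1/2}\hat z\hat z^\top\Lambda^{1/2}-\mu)=-\mu\det(\Lambda-\mu)\,Q_{\hat z}(\mu).$$
On the orthogonal complement, $C(W)$ equals $\Sigma$. ∎

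In particular, for positive vectors $z$ and $z'$,
$$Q_{z'}(\nu_j(z))<0\quad\Longrightarrow\quad\nu_j(z)<\nu_j(z'). \tag{3}$$

### A.2 Spectral filters

**Lemma 14.** Let $\phi$ be continuous, positive and nonincreasing on an interval containing the relevant spectrum.

(a) $C(W)\trianglelefteq C(\phi(\Sigma)W)$ for every $W$.

(b) Let $K,\kappa_i,\tau_i$ be as in Theorem 7(a). Let $P$ and $\tilde P$ be the orthogonal projectors onto a finite-dimensional space $V$ and onto $\phi(K)V$. In the eigenbasis of $K$,
$$\sum\tau_i\tilde P_{ii}\le\sum\tau_iP_{ii}.$$
The inequality is strict if $\tau_i=\kappa_i$, $\phi$ is strictly decreasing, and $V$ is not invariant under $K$.

*Proof.* (a) The nonzero eigenvalues of $C(W)$ are those of the compression of $\Sigma$ to $N=(\operatorname{range}\Sigma^{1/2}W)^\perp$. Filtering replaces $N$ by $\phi(\Sigma)^{-1}N$. The map $\phi(\Sigma)^{-1}$ reweights the squared eigencoordinates of a vector by a nondecreasing function of the eigenvalue. By Chebyshev's association inequality, it lowers no Rayleigh quotient. The Courant–Fischer theorem gives the claim.

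(b) Put $G=\log\phi(K)$, with eigenvalues $G_i$, and let $P(s)$ project onto $e^{sG}V$. Then $P'=GP+PG-2PGP$. Using $P_{ii}=\sum_jP_{ij}^2$, we get
$$\frac d{ds}\sum_i\tau_iP_{ii}=\sum_{i,j}P_{ij}^2(\tau_i-\tau_j)(G_i-G_j)\le0.$$
Integrate over $[0,1]$. Under the extra hypotheses, some term is negative at $s=0$. ∎

### A.3 Main Theorems with Proofs

**Proof of Theorem 4.**

*Squared loss.* We have $W_t=F_t(\Sigma)M$ with $F_t(\lambda)=\eta\sum_{j<t}(1-\eta\lambda)^j$. With $b=1-\eta\lambda\in[0,1]$,
$$\frac{F_{t+1}(\lambda)}{F_t(\lambda)}=1+\frac{b^t}{1+b+\dots+b^{t-1}}. \tag{4}$$
This is positive and strictly decreasing in $\lambda$. The range of $\Sigma^{1/2}W_t$ is not invariant under $\Sigma$, because $F_t(\Sigma)$ is invertible and commutes with $\Sigma$. Lemma 14 with $K=\Sigma$ proves both claims.

*Assumption 2, Step 1: the logits grow.* Write $h_t=h(\sigma_t)$. By Lemma 12, $w_{t+1}=w_t+\eta r_t$, and hence
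$$r_{t+1}=(I-\eta h_t\Lambda)r_t+(h_t-h_{t+1})\Lambda w_{t+1}.$$
Suppose $w_t,r_t\ge0$ coordinatewise. Then $\sigma_{t+1}\ge\sigma_t$, so $h_{t+1}\le h_t$, and so $w_{t+1},r_{t+1}\ge0$. The last coordinate of $r_t$ stays positive because $\eta h_t\lambda_n<1$. By induction, $z_t>0$ for $t\ge1$, and both $\sigma_t$ and $\rho_t$ increase strictly.

*Step 2: an average of past predictions.* Fix $\mu\in(\lambda_n,\lambda_1)$ different from all $\lambda_i$, and put $J=(\Lambda-\mu)^{-1}$. Define scalars by $F_0=0$ and $F_{t+1}=(1-\eta h_t\mu)F_t+\eta$. For $t\ge1$ they are positive, and we set
$$u_t=z_t/F_t,\qquad g_t=J(\Lambda z_*-u_t),\qquad q_t=u_t^\top Ju_t=Q_{z_t}(\mu)/F_t^2. \tag{5}$$
The gradient step can be written as
$$z_{t+1}=(1-\eta h_t\mu)z_t+\eta\big(\Lambda z_*-(\Lambda-\mu)\zeta_t\big).$$
Divide by $F_{t+1}$ and put $\omega=\eta/F_{t+1}\in(0,1]$. This gives
$$g_{t+1}=(1-\omega)g_t+\omega\zeta_t.$$
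Since $g_1=0=\zeta_0$, the vector $g_t$ is a convex combination of $\zeta_0,\dots,\zeta_{t-1}$. By Step 1, $\|g_t\|<\rho_t$.

*Step 3: the resolvent form decreases.* Put $b=\zeta_t-g_t$. Then
$$u_{t+1}=u_t-\omega(\Lambda-\mu)b,\qquad u_t=\frac{\zeta_t}{h_tF_t},\qquad 2\zeta_t^\top b=\rho_t^2-\|g_t\|^2+\|b\|^2.$$
Therefore
$$\begin{aligned}q_t-q_{t+1}&=2\omega u_t^\top b-\omega^2b^\top(\Lambda-\mu)b\\&=\frac{\omega}{h_tF_t}\Big(\rho_t^2-\|g_t\|^2+b^\top\big[I-\omega h_tF_t(\Lambda-\mu)\big]b\Big).\end{aligned}$$
The step size bound gives
$$\omega h_tF_t(\lambda_1-\mu)\le(1-\eta h_t\mu)F_t/F_{t+1}=1-\omega.$$
So the matrix in square brackets is positive semidefinite, and $q_{t+1}<q_t$.

For a given $t$, apply this with $\mu=\nu_j(z_t)$. Then $q_t=0$, so $Q_{z_{t+1}}(\mu)<0$. By (3), every $\nu_j$ increases strictly. Lemma 13 finishes the proof. ∎

**Proof of Theorem 5.**

*Step 1: a common equation.* We show that both networks satisfy $W=\sum w_iU_i$ with
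$$\dot w=\alpha_tr+\beta_t(w^\top r)w,\qquad w_0=0. \tag{6}$$
Here $\alpha$ and $\beta$ are continuous, $\inf_t\alpha_t>0$, and $\beta_t\ge0$.

For the deep linear network, put $Y_L=\Pi$ and $Y_{j-1}=A_j(0)^\top Y_j$. Then $Y_j^\top Y_j=\Pi$ and $A_j(0)Y_{j-1}=Y_j$. Consider weights of the form
$$A_1=Y_1V^\top,\quad V=\sum v_iU_i,\qquad A_j=A_j(0)+(a-1)Y_jY_{j-1}^\top\quad(j\ge2).$$
They satisfy $A_jY_{j-1}=aY_j$ and $A_j^\top Y_j=aY_{j-1}$. By Lemma 12, gradient flow preserves this form, with
$$\dot v=a^{L-1}r,\qquad\dot a=a^{L-2}v^\top r,\qquad v_0=0,\quad a_0=1.$$
Thus $a^2=1+\|v\|^2$, and $w=a^{L-1}v$ obeys (6) with $\alpha=a^{2L-2}$ and $\beta=(L-1)/a^2$. Layer $j$ outputs $a^{j-1}Y_jV^\top x$, so all layers have the same matrix $C$.

For the ReLU network, sign symmetry of the units gives $f(x)=w^\top x$ with $w=\mathbb E[ab]$, here viewed in $\mathbb R^d$. Let $\varepsilon$ be the negative derivative of the sample loss with respect to $f$. The pair $(x,\varepsilon)$ has the same law as its negative. Hence $2\mathbb E[\varepsilon\max(b^\top x,0)]=b^\top r$, where $r=\mathbb E[\varepsilon x]$. Each unit therefore follows $\dot a=b^\top r$ and $\dot b=ar$. Its state is multiplied by the matrix $S_t$ that solves
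$$\dot S=\begin{pmatrix}0&r^\top\\ r&0\end{pmatrix}S,\qquad S_0=I. \tag{7}$$
With $D=\mathrm{diag}(-1,I)$, we have $S^\top DS=SDS^\top=D$. The second moment $X=\tau SS^\top$ of the units thus satisfies $XDX=\tau^2D$. The lower right block of this identity gives
$$\mathbb E[bb^\top]=(\tau^2I+ww^\top)^{1/2}=\tau I+\beta ww^\top,\qquad\beta=\big(\tau+\sqrt{\tau^2+\|w\|^2}\big)^{-1}.$$
Since $\dot w=(\mathbb E[a^2]I+\mathbb E[bb^\top])r$, we obtain (6) with $\alpha=\tau+\mathbb E[a^2]$. By Lemma 12, $W=we^\top$ stays in the span of the $U_i$.

Both systems exist for all time, since they are gradient flows of linear networks with smooth losses bounded below. Equation (6) gives
$$\dot{\mathcal L}=-\alpha\|r\|^2-\beta(w^\top r)^2. \tag{8}$$

*Step 2: the lower bound.* Put $\gamma=\beta w^\top r$. Then $\dot z=\alpha\Lambda(z_*-\zeta)+\gamma z$. Hence $z_t=F_t(\Lambda)\Lambda z_*$, where
$$F_t(\lambda)=\int_0^t\alpha_s\exp\Big(\int_s^t(\gamma_{s'}-\alpha_{s'}h_{s'}\lambda)\,ds'\Big)ds.$$
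For $t>0$ this is positive and strictly decreasing in $\lambda$. So $z_t>0$, and Lemma 14 gives $C(M)\trianglelefteq C_t$ and $R(M)<R_t$. As $t\downarrow0$, we have $F_t(\lambda)=(1+O(t))\int_0^t\alpha_s\,ds$. Thus
$$\sigma_t=\Theta(t),\qquad C_t=C(M)+O(t). \tag{9}$$

*Step 3: the resolvent identity.* Fix $\mu$ as before, and define $u,g,q$ by (5) with $F_t=F_t(\mu)$. Put $\omega=\alpha/F$. From $\dot F=\alpha+(\gamma-\alpha h\mu)F$ we get $\dot u=\omega(\Lambda z_*-u-(\Lambda-\mu)\zeta)$. Hence
$$\dot g=\omega(\zeta-g),\qquad\dot q=-2\omega\,u^\top(\zeta-g).$$
Also $g_t\to0$ as $t\downarrow0$. The first equation therefore gives
$$\|g_t\|\le\bar\rho_t:=\max_{s\le t}\rho_s.$$
Since $u$ is a positive multiple of $\zeta$, the second gives $\dot q\le-2\omega\|u\|(\rho_t-\bar\rho_t)$. At a root of $Q_{z_t}$, we have $\partial_tQ=F^2\dot q$ and $\partial_\mu Q>0$. Implicit differentiation yields
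$$\rho_t=\bar\rho_t\quad\Longrightarrow\quad\dot\nu_j(t)\ge0\ \text{ for all }j. \tag{10}$$
The logit variance is $(l-1)\sigma_t^2$, and $\rho=\Psi'(\sigma)$ increases with $\sigma$. So (10) proves the claim about $[0,T]$.

*Step 4: the network stays underconfident.* Put $c_t=\hat z_t^\top z_*$. Then
$$\mathcal L=\Psi(\sigma)-\sigma c,\qquad w^\top r=\sigma(c-\rho).$$
Suppose $\rho_s\le c_s$ and $t\ge s>0$. By (8) and convexity of $\Psi$,
$$\Psi(\sigma_t)-\sigma_tc_t\le\Psi(\sigma_s)-\sigma_sc_s\le\Psi(\sigma_s)-\sigma_s\rho_s\le\Psi(\sigma_t)-\sigma_t\rho_s.$$
Thus
$$\rho_s\le c_s\quad\Longrightarrow\quad\rho_s\le c_t\ \text{ for all }t\ge s. \tag{11}$$

We claim that $\rho_t<c_t$ for all $t>0$. This holds for small $t$, since $\rho_t\to0$ while $c_t$ has a positive limit. Suppose that $t_1$ is the first time of equality. By (11), $\bar\rho_{t_1}\le c_{t_1}=\rho_{t_1}$, so (10) applies at $t_1$. Evaluating (2) at $\mu=0$ gives
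$$\frac{\|w\|^2}{\sigma^2}=\frac{\prod_j\nu_j}{\prod_i\lambda_i}.$$
This ratio therefore has nonnegative derivative at $t_1$. There $w^\top r=0$, so $\|w\|^2$ has derivative zero by (6). It follows that $\dot\sigma\le0$, and hence $\dot\rho\le0$.

Next, $r\ne0$ at $t_1$. Otherwise $w_{t_1}\neq0$ would be a constant solution of (6), and backward uniqueness would contradict $w_0=0$. So at $t_1$,
$$0>\dot{\mathcal L}=(\rho-c)\dot\sigma-\sigma\dot c=-\sigma\dot c.$$
Thus $c-\rho$ has positive derivative at its first zero, which is impossible. This proves the claim. Together with (11) and $c_s\le\|z_*\|$, it gives
$$\|g_t\|\le\bar\rho_t\le c_t,\qquad\bar\rho_t<\|z_*\|.$$

*Step 5: the upper bound.* By (5), $u_t-\mu z_*=(\Lambda-\mu)(z_*-g_t)$. Therefore
$$\begin{aligned}q_t-\mu^2Q_{z_*}(\mu)&=(u_t+\mu z_*)^\top(z_*-g_t)\\&\ge\|u_t\|\,(c_t-\|g_t\|)+\mu\|z_*\|\,(\|z_*\|-\|g_t\|)>0.\end{aligned}$$
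At $\mu=\nu_j(z_t)$ this says $Q_{z_*}(\mu)<0$. By (3), $\nu_j(z_t)<\nu_j(z_*)$ for all $j$. Lemma 13 finishes the proof. ∎

**Convergence.** Suppose the loss has a minimizer. It is strictly convex on $\{W:W\mathbf 1=0\}$, hence coercive there, and so $\mathcal L$ is coercive. The flows converge by (8). Gradient descent converges because $\Psi''\le h\le h_0$ makes $\mathcal L$ an $h_0\lambda_1$-smooth function. At the limit $r=0$, so $W$ is a positive multiple of $\Sigma^{-1}M$ and $C_t\to C_\infty$. For the squared loss without symmetry, use $F_t(\Sigma)\to\Sigma^{-1}$.

**Proof of Theorem 7.** (a) The logits are $f_t=F_t(K)K\bar y$, with $F_t$ as in (4). If $P$ projects onto their span in $L^2$, the expected probe error is $\sum\tau_i(1-P_{ii})$. Apply Lemma 14(b) to the filter (4).

(b) The kernel is a function $\Theta(u)$ of $u=x^\top x'$. It is obtained from the recursion (Bietti and Mairal 2019)
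$$u_0=\Theta_0=\tfrac{1+u}2,\qquad u_j=k_1(u_{j-1}),\qquad\Theta_j=\Theta_{j-1}k_0(u_{j-1})+u_j.$$
Here $k_0(s)=1-\arccos(s)/\pi$ and $k_1(s)=sk_0(s)+\sqrt{1-s^2}/\pi$. Both map $[0,1]$ into itself and increase. So $\Theta$ is continuous and nondecreasing.

Let $P_{j,d}$ be the Gegenbauer polynomials of the sphere in $\mathbb R^d$, normalized by $P_{j,d}(1)=1$. We use the following standard facts (Atkinson and Han 2012). We have $|P_{j,d}|\le1$ on $[-1,1]$. The eigenvalue of $K$ on harmonics of degree $j$ is
$$\kappa_{(j)}=c_d\int_{-1}^1\Theta(u)P_{j,d}(u)(1-u^2)^{(d-3)/2}du,\qquad c_d>0.$$
For $j\ge1$, Rodrigues' formula gives
$$\big[(1-u^2)^{(d-1)/2}P_{j-1,d+2}\big]'=-(d-1)(1-u^2)^{(d-3)/2}P_{j,d}.$$
Integrating by parts, for $j\ge1$,
$$\kappa_{(j)}=\frac{c_d}{d-1}\int_{-1}^1(1-u^2)^{(d-1)/2}P_{j-1,d+2}(u)\,d\Theta(u)\le\kappa_{(1)}.$$
Constants are eigenfunctions of $K$, so the centered logits obey (1) on the space of mean-zero functions. Apply (a) there, with $\tau_i=1/d$ on degree one and $\tau_i=0$ otherwise. The resulting probe error is the affine reconstruction loss. ∎

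### A.4 Random initialization

**Proof of Proposition 6.** Rotate the hidden units so that $a(0)$ is the first basis vector. Let $b_j$ be the $j$-th row of $A$. Each pair $(a_j,b_j)$ evolves by (7), and $S_t$ depends continuously on $\epsilon$.

At $\epsilon=0$, write the lower block row of $S_t$ as $(v,N)$. The first unit follows the depth-two equations from the proof of Theorem 5, so $v$ spans the range of $W_t$. From $SDS^\top=D$ we get $NN^\top=I+vv^\top$.

Write $b_j(0)=\epsilon\xi_j$. As $\epsilon\to0$, we have $b_1(t)\to v$ and $b_j(t)/\epsilon\to N\xi_j$ for $j\ge2$. The vectors $N\xi_j$ are independent, and each has the law of a standard Gaussian vector plus an independent Gaussian multiple of $v$. The limiting vectors are almost surely linearly independent, and their span has the law of the range of $[v,\Gamma]$. This proves the convergence.

For the coupling, note that for every vector $s$,
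$$s^\top C([W,\Gamma])s=\min_b\,(s-\Gamma b)^\top C(W)(s-\Gamma b).$$
So $OC(W)O^\top\preceq C(W')$ implies $OC([W,\Gamma])O^\top\preceq C([W',O\Gamma])$. Take $\Gamma'=O\Gamma$. ∎

### A.5 Proofs for transfer learning

**Proof of Theorem 8.** Given $o$, the input has law $N(\hat x,C)$, where $\hat x=\mathbb E[x\mid o]$. The answer set is countable, so the head can be optimized pointwise. Tonelli's theorem and invariance give
$$\mathcal T(o)=\mathbb E\,B(N(\hat x,C))=B(N(0,C)).$$

Suppose $C'=OCO^\top+D$ with $D\succeq0$. Then $N(0,C')$ is the mixture of $N(b,OCO^\top)$ over $b\sim N(0,D)$. An infimum of averages is at least the average of the infima, so
$$B(N(0,C'))\ge\mathbb E_b\,B(N(b,OCO^\top))=B(N(0,C)).$$
For 1-Lipschitz losses, adding $b$ to the input changes the expected loss of each answer by at most $\mathbb E\|b\|\le\sqrt{\operatorname{tr}D}$. This gives the upper bound.

For the converse, fix $j$ and $p\ge2$. Let the answers be a countable dense set of affine subspaces of dimension $j-1$, and put $\ell(x,a)=\operatorname{dist}(x,a)^p$. By continuity, the infimum equals the infimum over all such subspaces. So this single task is an invariant prior.

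Let $\mu_j$ be the $j$-th largest eigenvalue of $C$, and let $\xi\sim N(0,I_d)$. Then
$$\mu_j^{p/2}\,\mathbb E|\xi_1|^p\le B(N(0,C))\le\mu_j^{p/2}\,\mathbb E\|\xi\|^p.$$
For the upper bound, answer with the span of the top $j-1$ eigenvectors. For the lower bound, every candidate subspace has a unit normal in the span of the top $j$ eigenvectors. The variance along that normal is at least $\mu_j$, and shifting a centered Gaussian does not lower its $p$-th absolute moment.

The ratio $\mathbb E\|\xi\|^p/\mathbb E|\xi_1|^p$ is $O(p^{(d-1)/2})$. If $\mu_j(C)>\mu_j(C')$, this task therefore has $\mathcal T(o)>\mathcal T(o')$ for large $p$. ∎

**Proof of Theorem 9.** Let $\theta_t$ be the angle between $z_t$ and $z_*$. In the coordinates of A.1,
$$\Delta_t=(l-1)\|z_*\|^2\sin^2\theta_t,\qquad v_*^\top C_tv_*=(v_*^\top\Sigma v_*)\sin^2\theta_t.$$

(a) First,
$$R_\infty-R_t=(l-1)\operatorname{tr}\big[\Lambda(\hat z_t\hat z_t^\top-\hat z_*\hat z_*^\top)\big]\le(l-1)\lambda_1\sin\theta_t.$$
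For the other direction, the proofs in A.3 show that $\nu_j(z_t)<\nu_j(z_*)$ for every $j$. Hence
$$R_\infty-R_t=(l-1)\|\nu(z_*)-\nu(z_t)\|_1.$$
Taking residues in (2) gives
$$\hat z_i^2=\frac{\prod_j(\nu_j-\lambda_i)}{\prod_{k\ne i}(\lambda_k-\lambda_i)},$$
which is a Lipschitz function of $\nu\in[\lambda_n,\lambda_1]^{n-1}$. Also $|\hat z_{t,i}-\hat z_{*,i}|\le|\hat z_{t,i}^2-\hat z_{*,i}^2|/\hat z_{*,i}$. Therefore
$$\sin\theta_t\le\|\hat z_t-\hat z_*\|\le c_1(R_\infty-R_t),$$
with $c_1$ depending only on $\Sigma$ and $M$.

(b) The expected probe error is $v_*^\top C_tv_*+\delta^2R_t$. Its difference from the limiting error is at most
$$(v_*^\top\Sigma v_*)\sin^2\theta_t-\frac{\delta^2}{c_1}\sin\theta_t.$$
We have $\theta_t\to0$, and $\theta_t>0$ because $R_t<R_\infty$. So the difference is negative for all large $t$.

(c) The sequence of errors converges and falls below its limit, so it attains a minimum. Let $t$ and $t'$ be optimal for $\delta<\delta'$. Adding the two optimality inequalities gives $(\delta'^2-\delta^2)(R_{t'}-R_t)\le0$. By Theorem 4, $t'\le t$.

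At an optimal time, $(v_*^\top\Sigma v_*)\sin^2\theta_t\le\delta^2R_\infty$. Since every $\theta_t$ is positive, this forces $t\to\infty$ as $\delta\to0$. ∎

**Proof of Corollary 10.** With noise, the conditional covariance is
$$C_t^\epsilon=C_t+\frac{\epsilon^2}{\sigma_t^2+\epsilon^2}(\Sigma-C_t)\succeq C_t.$$
By Theorem 5, $C(M)\trianglelefteq C^\epsilon_t$ for all $t$. By Theorem 8, no checkpoint has risk below $\mathcal T(M^\top x)$.

For small $t$, (9) gives $\operatorname{tr}C_t^\epsilon\le R(M)+O(t+\epsilon^2/t^2)$. Taking $t=\epsilon^{2/3}$ shows that the chosen checkpoint has noisy reconstruction loss at most $R(M)+O(\epsilon^{2/3})$. By Theorem 8 again, its risk is at most $\mathcal T(M^\top x)+O(\epsilon^{1/3})$. ∎

### A.6 Counterexamples

**Proof of Proposition 11.** (a) Take $\eta\in(1,2)$, $\Sigma=\mathrm{diag}(1,1/\eta)$, and class means that differ in both coordinates. For $t\ge1$, the coordinate $z_{t,2}$ is constant, while $z_{t,1}$ is proportional to $1-(1-\eta)^t$. Hence $z_{3,1}>z_{2,1}>0$. Since $R=\hat z_1^2/\eta+\hat z_2^2$, we get $R_3<R_2$.

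(b) Take $x\sim N(0,\mathrm{diag}(2,1))$, $a=(3,-1,-2)^\top$, and
$$\mathbb E[y\mid x]=\tfrac13\mathbf 1+\tfrac1{10}\operatorname{sign}(x_1+x_2)\,a.$$
Then $M=ma^\top$ with $m$ a positive multiple of $(2,1)^\top$, so $m$ and $\Sigma m$ are linearly independent. The matrix $W_1=\eta ma^\top$ has rank one, so $R_1>0$.

Put $s=\eta\sqrt{m^\top\Sigma m}$ and $b(s)=\mathbb E[\xi\,p(s\xi a)]$, where $\xi\sim N(0,1)$ and $p$ is the softmax. Then
$$W_2=2\eta\,ma^\top-\frac{\eta}{\sqrt{m^\top\Sigma m}}\,\Sigma m\,b(s)^\top.$$
Substituting $u=s\xi$ in the Gaussian integral shows that $b$ is analytic on $s>0$. As $s\to\infty$, it tends to $(1,0,-1)^\top/\sqrt{2\pi}$, which is not parallel to $a$. So $a$ and $b(s)$ are linearly independent for all but countably many $s$. For those $s$, the matrix $W_2$ has rank two, and $R_2=0$. ∎
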